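\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{{\mathds R}}
\newcommand{\Z}{{\mathds Z}}
\newcommand{\one}{{\mathds 1}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Quantiles at the Critical Mixing Rate]{Normal Limits, Exceptional Levels, and the Bootstrap for Quantiles at the Critical Mixing Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For stationary data with strong mixing rate $\alpha(n)=O(1/n)$, we show that the sample quantile is asymptotically normal at all but countably many of the levels where the distribution function has a positive derivative. Infinitely many exceptions can occur. The block bootstrap percentile interval is asymptotically exact at every quantile that is not an atom, provided the block length satisfies $\sqrt n\ll l\ll n$; shorter blocks can fail. The mixing rate is optimal. If only $\alpha(n)\le a_n$ is known, where $a_n\downarrow0$ and $na_n$ is unbounded, then asymptotic normality around the true quantile can fail at all levels at once, and no confidence interval is both valid for all such processes and of length $O_P(n^{-1/2})$ for the finitely dependent ones.
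\end{abstract}

\maketitle

\section{Limit Behaviour at the Critical Rate}

Consider a strictly stationary real sequence $(X_n)_{n\in\Z}$ with marginal distribution function $F$, and write $F_n$ for the empirical distribution function of $X_1,\ldots,X_n$. For a level $p\in(0,1)$, the quantile
\begin{equation*}
t_p:=F^{-1}(p):=\inf\{t: F(t)\ge p\}
\end{equation*}
is estimated by $F_n^{-1}(p)$. For independent data, Bahadur (1966) and Ghosh (1971) reduced the study of this estimator to that of $F_n(t_p)$. We ask how much dependence this reduction, and the inference built on it, can tolerate.

\begin{defi}
The strong mixing coefficients of $(X_n)_{n\in\Z}$ are, for $k\geq1$,
\begin{equation*}
\alpha(k):=\sup\left\{|P(B\cap B')-P(B)P(B')|: B\in\sigma(X_i,i\le0),\ B'\in\sigma(X_i,i\ge k)\right\}.
\end{equation*}
The sequence is called finitely dependent if $\alpha(k)=0$ for some $k$.
\end{defi}

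Sun and Lahiri (2006) obtained the central limit theorem for $F_n^{-1}(p)$ under $\sum\alpha(n)<\infty$. Under the same condition, Sharipov and Wendler (2013) proved a weak Bahadur representation whenever, for some $\rho,\kappa>0$,
\begin{equation}\label{shape}
F(t_p+x)-F(t_p)=g(x)+o(|x|^\rho)\quad(x\to0),\qquad g(x):=\kappa|x|^\rho\sgn(x).
\end{equation}
They remarked that asymptotic normality of the sample quantile cannot be established under $\alpha(n)=O(1/n)$, because the central limit theorem for bounded variables can fail at that rate.

For partial sums $S_n$ of bounded centered variables, the following is known. Summability gives a central limit theorem (Ibragimov (1962)), and it cannot be weakened if the normalization is $\sqrt n$ (Doukhan, Massart and Rio (1994), Bradley (1997)). Merlev\`ede and Peligrad (2000) proved asymptotic normality with the normalization $\sqrt{\pi/2}\,E|S_n|$ if $\alpha(n)=o(1/n)$ and $\liminf ES_n^2/n>0$. To our knowledge this is the weakest rate known to be sufficient. Bradley (1989) constructed a bounded, pairwise independent sequence with $\alpha(n)=O(1/n)$ whose partial sums are tight.

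This section contains our limit theorems and the examples showing that they are sharp. Section 2 treats the bootstrap and gives a lower bound for arbitrary confidence intervals. All proofs are in Section 3. The first result says that tightness, as in Bradley's example, is the only obstruction at the rate $1/n$, and that it cannot occur for indicators.

\begin{theo}\label{clt}
Let $(Y_n)_{n\in\Z}$ be stationary, bounded and centered with $\alpha(n)=O(1/n)$, and let $S_n=Y_1+\cdots+Y_n$. Then either $(S_n)$ is tight, or there are constants $s_n>0$ with
\begin{equation*}
\frac{s_n^2}{n}\to\sigma^2\in(0,\infty],\qquad s_n^2=O(n\log n),\qquad \frac{S_n}{s_n}\xrightarrow{\ d\ }N(0,1).
\end{equation*}
If $Y_0+p$ takes values in $\{0,1\}$ for some $p\in(0,1)$, the second alternative holds.
\end{theo}

When $F$ is continuous at $t_p$, we write $s_n$ for the normalization belonging to $Y_i=\one_{\{X_i\le t_p\}}-p$. It is unique up to asymptotic equivalence.

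\begin{theo}\label{bah}
Let $(X_n)_{n\in\Z}$ be stationary with $\alpha(n)=O(1/n)$. There is an at most countable set $\mathcal E\subset(0,1)$, which is empty if $\alpha(n)=o(1/n)$, such that for every $p\notin\mathcal E$ satisfying \eqref{shape}
\begin{equation*}
F_n^{-1}(p)-t_p=g^{-1}\left(p-F_n(t_p)\right)+o_P\big((s_n/n)^{1/\rho}\big).
\end{equation*}
In particular, $(n/s_n)^{1/\rho}(F_n^{-1}(p)-t_p)$ converges in distribution to $g^{-1}(W)$ with $W$ standard normal. For $\rho=1$ the limit is $N(0,\kappa^{-2})$.
\end{theo}

If the coefficients are summable, then $\alpha(n)=o(1/n)$ and $s_n$ is of order $\sqrt n$, so Theorem \ref{bah} contains Theorems 1 and 2 of Sharipov and Wendler (2013). Next we show that the exceptional set is needed and that no slower rate will do. The second statement holds even within a very regular family of marginals.

\begin{defi}
A mixing bound is a nonincreasing sequence $a=(a_k)_{k\geq1}$ in $(0,1]$ with $a_k\to0$. The class $\mathcal P(a)$ consists of the stationary sequences with $\alpha(k)\le a_k$ for all $k$ whose marginal distribution function is
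\begin{equation*}
F_\theta(x)=(1-\theta)x+\theta x^2\quad(0\le x\le1)\qquad\text{for some }\theta\in[0,1/2].
\end{equation*}
\end{defi}

\begin{theo}\label{ex}
\begin{enumerate}
\item[(a)] There is a stationary sequence with uniform marginal on $(0,1)$ and $\alpha(n)=O(1/n)$ such that for each $p\in\{\frac12,\frac14,\frac18,\ldots\}$, no centering and scaling makes $F_n^{-1}(p)$ asymptotically standard normal.
\item[(b)] If $a$ is a mixing bound with $\sup_k ka_k=\infty$, then some member of $\mathcal P(a)$ satisfies
\begin{equation*}
\limsup_{n\to\infty}P\left(F_n^{-1}(p)\le t_p\right)=1\qquad\text{for every }p\in(0,1).
\end{equation*}
Hence at no level does a rescaling of $F_n^{-1}(p)-t_p$ have a continuous symmetric limit law.
\end{enumerate}
\end{theo}

By (a), the remark of Sharipov and Wendler is correct as a statement about all levels. But the failure never comes from the central limit theorem for $F_n(t_p)$, and for a given process it affects at most countably many levels.

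\section{Block Bootstrap and Confidence Intervals}

At the critical rate even the order of $s_n$ is unknown to the statistician, so it is natural to resample. We use the circular block bootstrap of Politis and Romano (1992). Place $X_1,\ldots,X_n$ on a circle, draw $b=\lfloor n/l\rfloor$ arcs of $l=l_n$ consecutive observations independently and uniformly, and let $F_n^\star$ be the empirical distribution function of the $bl$ values drawn. The symbols $P^\star$, $E^\star$, $\var^\star$ refer to the conditional law given the data. For $\gamma\in(0,1)$, the percentile interval is
\begin{equation*}
J_n^\star:=\left[G_n^{\star-1}(\gamma/2),\,G_n^{\star-1}(1-\gamma/2)\right],\qquad G_n^\star(t):=P^\star\left(F_n^{\star-1}(p)\le t\right).
\end{equation*}

Block bootstrap methods for quantiles were studied under fast polynomial mixing by Sun and Lahiri (2006) and by Kuffner, Lee and Young (2017). Using a theorem of Radulovi\'c (1996), Sharipov and Wendler (2013) proved weak consistency for $\rho=1$ under $\sum\alpha(n)<\infty$, a positive limit variance and $1/l+l/n\to0$. They also proved inconsistency for $\rho\ne1$.

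\begin{theo}\label{boot}
Let $(X_n)_{n\in\Z}$ be stationary with $\alpha(n)=O(1/n)$, and let
\begin{equation}\label{block}
l/\sqrt n\to\infty,\qquad l/n\to0.
\end{equation}
\begin{enumerate}
\item[(a)] For every $p$ such that $F$ is continuous at $t_p$, we have $P(t_p\in J_n^\star)\to1-\gamma$.
\item[(b)] If $p\notin\mathcal E$ and \eqref{shape} holds with $\rho=1$, then in probability
\begin{equation*}
\sup_{t\in\R}\left|P^\star\left(F_n^{\star-1}(p)-F_n^{-1}(p)\le t\right)-P\left(F_n^{-1}(p)-t_p\le t\right)\right|\to0.
\end{equation*}
\end{enumerate}
\end{theo}

Part (a) includes the exceptional levels and the case $\rho\neq1$. The reason is that the percentile interval inverts a sign test, as Efron (1982) observed for the median of independent data. In contrast to the summable case, the blocks now have to be long:

\begin{theo}\label{short}
Let $l\to\infty$ and $\liminf l/\sqrt n<\infty$, and fix $p,\gamma,\epsilon\in(0,1)$. There is a stationary sequence with uniform marginal on $(0,1)$ and $\alpha(n)=O(1/n)$ such that $\sqrt n(F_n^{-1}(p)-t_p)$ converges in distribution to $N(0,p(1-p))$, but
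\begin{equation*}
\limsup_{n\to\infty}P(t_p\in J_n^\star)\ge1-\epsilon.
\end{equation*}
For $\epsilon<\gamma$, both conclusions of Theorem \ref{boot} fail.
\end{theo}

Beyond the rate $1/n$, changing the block length or the method does not help. For a mixing bound $a$ put
\begin{equation*}
\Delta_n:=\max_{L\ge1}\min\{a_L,L/n\}.
\end{equation*}
Then $\Delta_n\to0$. For $a_k=k^{-\beta}$ it has order $n^{-\beta/(1+\beta)}$. Taking $n=\lfloor L/a_L\rfloor$ gives $\sqrt n\Delta_n\ge\sqrt{La_L/2}$, so
\begin{equation}\label{delta}
\sup_kka_k=\infty\quad\Longrightarrow\quad\limsup_{n\to\infty}\sqrt n\,\Delta_n=\infty.
\end{equation}

\begin{theo}\label{lower}
Fix $p\in(0,1)$, a mixing bound $a$ and numbers $w_n>0$ with $\liminf w_n/\Delta_n=0$. Let $J_n$ be intervals computed from $X_1,\ldots,X_n$, possibly with randomization, whose length is $O_P(w_n)$ for each finitely dependent member of $\mathcal P(a)$. Then some member of $\mathcal P(a)$ satisfies
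\begin{equation*}
\liminf_{n\to\infty}P(t_p\in J_n)=0.
\end{equation*}
\end{theo}

The process does not depend on $n$, the intervals may depend on $a$, and no uniformity over the class is required of them. The proof uses the idea of Bahadur and Savage (1956) that a parameter can be moved by a contamination which the sample does not see. Here the contamination is hidden in rare long runs. We obtain the exact threshold:

\begin{cor}\label{equiv}
For a mixing bound $a$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_kka_k<\infty$.
\item[(ii)] For each member of $\mathcal P(a)$ and all but countably many $p$, some rescaling of $F_n^{-1}(p)-t_p$ is asymptotically standard normal.
\item[(iii)] For each member of $\mathcal P(a)$, this is true for at least one $p$.
\item[(iv)] For some (equivalently, all) $p,\gamma\in(0,1)$, there are intervals for $t_p$ whose coverage tends to $1-\gamma$ for each member of $\mathcal P(a)$ and whose length is $O_P(n^{-1/2})$ for each finitely dependent member.
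\end{enumerate}
\end{cor}

\begin{cor}\label{noest}
Let $p\in(0,1)$, and let $a$ be a mixing bound with $\sup_kka_k=\infty$. No estimator of the distribution function of $F_n^{-1}(p)-t_p$ is weakly consistent in the supremum distance for every member of $\mathcal P(a)$.
\end{cor}

\section{Proofs}

Until the end of the proof of Theorem \ref{boot}, we assume $\alpha(k)\le A/k$ for all $k$. The letter $C$ stands for constants that depend at most on $A$, and $\Phi$ is the standard normal distribution function. We write $\mathcal F_i=\sigma(X_j,j\le i)$ and $E_i=E(\cdot|\mathcal F_i)$. Recall that the shift $T$ of a strongly mixing sequence is mixing, hence ergodic. We use the following known results.

\begin{enumerate}
\item[(K1)] (Covariance inequalities, see Bradley (2007).) If $\xi$ is real, $|\xi|\le1$ and $\xi$ is $\sigma(X_i,i\ge k)$-measurable, then $\|E_0\xi-E\xi\|_1\le4\alpha(k)$. If $\xi_1,\ldots,\xi_K$ are complex, bounded by $1$, and depend on successive blocks at distance at least $k$, then $|E\prod\xi_j-\prod E\xi_j|\le16K\alpha(k)$.
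\item[(K2)] (Burkholder (1991).) Let $d_1,\ldots,d_n$ be real martingale differences. For $1<u<\infty$, $\|(\sum d_i^2)^{1/2}\|_u\le C_u\|\sum d_i\|_u$. If $c_i$ are fixed vectors of norm at most $1$ in a Hilbert space $\mathcal H$, the weak type inequality for differentially subordinate martingales gives $P(\|\sum c_id_i\|_{\mathcal H}\ge x)\le2\|\sum d_i\|_1/x$.
\item[(K3)] (McLeish (1974).) If $(\xi_{n,i})$ is a martingale difference array, $\max_i|\xi_{n,i}|$ is bounded in $L^2$ and tends to $0$ in probability, and $\sum_i\xi_{n,i}^2\to1$ in probability, then $\sum_i\xi_{n,i}$ is asymptotically standard normal.
\item[(K4)] (Schmidt (1977).) If the partial sums of $(Y_0\circ T^i)$ are tight, then $Y_0=\eta\circ T-\eta$ almost surely for a measurable real function $\eta$.
\item[(K5)] (Ghosh (1971).) Let $(\zeta_n)$ be tight. If $P(\xi_n\le t,\zeta_n\ge t+\epsilon)$ and $P(\xi_n\ge t+\epsilon,\zeta_n\le t)$ tend to $0$ for all $t\in\R$ and $\epsilon>0$, then $\xi_n-\zeta_n\to0$ in probability.
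\end{enumerate}

Let $Y_i=y(X_i)$ with $|y|\le1$ and $EY_0=0$, and let $S_n=\sum_{i=1}^nY_i$. We start from a truncated form of the decomposition of Gordin (1969). For an integer $q\ge1$ set
\begin{equation*}
D_i^q=\sum_{k=0}^{q-1}(E_iY_{i+k}-E_{i-1}Y_{i+k}),\qquad h_i^q=\sum_{k=1}^qE_iY_{i+k},\qquad r_i^q=E_iY_{i+q},
\end{equation*}
where $q$ is an index and not a power. Then
\begin{equation}\label{dec}
Y_i=D_i^q+h_{i-1}^q-h_i^q+r_i^q .
\end{equation}
Put $M_n^q=\sum_{i=1}^nD_i^q$ and $v(q)=E(D_0^q)^2$. By (K1), $\|E_0Y_k\|_u\le Ck^{-1/u}$ for $u\geq1$. Hence, for $u\in\{4/3,2\}$,
\begin{equation}\label{norms}
\|r_0^q\|_1\le \frac Cq,\quad \|r_0^q\|_u\le Cq^{-1/u},\quad\|h_0^q\|_1\le C\log(2q),\quad\|h_0^q\|_u\le Cq^{1-1/u}.
\end{equation}
Although $h_0^q$ need not converge as $q\to\infty$, the martingale part does. The dyadic comparison in the next proof is in the spirit of Maxwell and Woodroofe (2000), but it is carried out below $L^2$.

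\begin{lem}\label{mart}
We have $v(q)\le C\log(2q)$, and $|\sqrt{v(q')}-\sqrt{v(q)}|\le C$ for $q\le q'\le2q$. As $q\to\infty$, the $D_i^q$ converge in $L^1$ to stationary ergodic martingale differences $D_i$, which depend linearly on $y$. With $M_n=\sum_{i=1}^nD_i$,
\begin{equation}\label{approx}
\|S_n-M_n\|_1\le C\log(2n),\qquad \|M_n^q-M_n\|_1\le C\left(\log(2n)+\frac nq\right)\quad(q\le n).
\end{equation}
\end{lem}

\begin{proof}
Let $q\le q'\le 2q$ and $u\in\{4/3,2\}$. By \eqref{dec} and \eqref{norms},
\begin{equation}\label{oneblock}
\|S_q-M_q^{q'}\|_u\le Cq^{1-1/u},
\end{equation}
and so $\|M_q^{q'}-M_q^q\|_u\le Cq^{1-1/u}$. For $u=2$, orthogonality gives $\|D_0^{q'}-D_0^q\|_2\le C$. Also $\sqrt{qv(q)}\le\|S_q\|_2+C\sqrt q$, and $ES_q^2\le Cq\log(2q)$ by (K1). This proves the claims on $v$. For $u=4/3$, the Cauchy--Schwarz inequality and (K2) give
\begin{equation*}
\sqrt q\,\|D_0^{q'}-D_0^q\|_1\le\Big\|\Big(\sum_{i=1}^q(D_i^{q'}-D_i^q)^2\Big)^{1/2}\Big\|_{4/3}\le Cq^{1/4}.
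\end{equation*}
Summing over dyadic steps, the limit $D_0$ exists and $\|D_0-D_0^q\|_1\le Cq^{-1/4}$. Therefore
\begin{equation*}
\|S_n-M_n\|_1\le C\left(\log(2q)+n/q+nq^{-1/4}\right)
\end{equation*}
for every $q$. The choice $q=n^4$ gives the first bound in \eqref{approx}. The second follows from the first, \eqref{dec} and \eqref{norms}.
\end{proof}

From now on, $\sigma^2:=ED_0^2\in[0,\infty]$.

\begin{lem}\label{nondeg}
If $\sigma=0$, then $(S_n)$ is tight. If $Y_0+p\in\{0,1\}$ for some $p\in(0,1)$, then $\sigma>0$.
\end{lem}

\begin{proof}
Let $\sigma=0$, so that $\|S_m\|_1\le C\log(2m)$. The function $\phi_m(t)=|Ee^{itS_m}|^2$ is the characteristic function of the symmetrization of $S_m$. Thus for $t>0$
\begin{equation}\label{cf}
1-\phi_m(t)\le4\left(1-\phi_m(t/2)\right),\qquad 1-\phi_m(t)\le Ct\log(2m).
\end{equation}
Fix $\epsilon\in(0,1/2)$. Choose an integer $K$ with $(1-\epsilon/4)^{K/2}\le1/4$, then $d$ with $16K\alpha(d)\le1/8$, and put $t_0=1/(8Kd)$. Split $S_{K(m+d)}$ into $K$ blocks of length $m$ and $K$ gaps of length $d$. The gaps contribute at most $Kd$, so (K1) yields
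\begin{equation*}
\phi_{K(m+d)}(t)^{1/2}\le\phi_m(t)^{K/2}+1/4\qquad(0<t\le t_0).
\end{equation*}
Suppose that $\phi_m(t)\le1-\epsilon$ for some $m$ and some $t\in(0,t_0]$. Then $\phi_m(t/2)\le1-\epsilon/4$, and therefore $\phi_{K(m+d)}(t/2)\le1/4\le1-\epsilon$. Iteration gives integers $m_k\le(K+Kd)^km$ with $\phi_{m_k}(2^{-k}t)\le1-\epsilon$. For large $k$ this contradicts the second bound in \eqref{cf}.

So $\inf_m\phi_m(t)\to1$ as $t\to0$, and the symmetrized sums are tight. Hence $(S_m-\mu_m)$ is tight, where $\mu_m$ is a median of $S_m$. By stationarity, $|\mu_{m+n}-\mu_m-\mu_n|$ is then bounded by some $B$, so $|\mu_{km}/k-\mu_m|\le B$. Since $|\mu_n|\le2\|S_n\|_1=o(n)$, letting $k\to\infty$ gives $|\mu_m|\le B$. Thus $(S_m)$ is tight.

If in addition $Y_0+p\in\{0,1\}$, then (K4) gives $e^{2\pi i\eta}\circ T=e^{-2\pi ip}e^{2\pi i\eta}$. This is impossible, because a mixing transformation has no eigenvalue other than $1$.
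\end{proof}

We treat the sample and the resample together. Let $e_i+bl/n$ be the number of drawn arcs that contain the index $i\in\{1,\ldots,n\}$. Then $\sum e_i=0$ and
\begin{equation}\label{mult}
\sum_{i=1}^ne_i\one_{\{X_i\le t\}}=bl\left(F_n^\star(t)-F_n(t)\right).
\end{equation}
Let $(e_i')$ come from a second, independent resample. For a fixed unit vector $(\beta_0,\beta_1,\beta_2)$ put
\begin{equation*}
c_i=\beta_0+\beta_1e_i+\beta_2e_i'.
\end{equation*}
These weights are independent of the data. Assume \eqref{block}. As $e_i+bl/n$ is binomial with parameters $b$ and $l/n$, the law of $c_i$ does not depend on $i$, and $Ec_i^2\le1$, $Ec_i^2\to1$, $Ec_i^4\le C$. If $i$ and $j$ have circular distance at least $l$, no arc contains both. The two counts then have a trinomial law, the same for all such pairs, which converges with all moments to that of two independent Poisson variables. So $\cov(c_i^2,c_j^2)\to0$ uniformly over such pairs.

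If $\sigma=\infty$, then $v(q)\to\infty$ by Fatou's lemma. We define
\begin{equation*}
s_n^2=n\sigma^2\quad\text{if }0<\sigma<\infty,\qquad s_n^2=n\max\{1,v(\lceil\sqrt n\rceil)\}\quad\text{if }\sigma=\infty.
\end{equation*}

\begin{lem}\label{weighted}
If $\sigma>0$ and \eqref{block} holds, then $s_n^{-1}\sum_{i=1}^nc_iY_i$ is asymptotically standard normal.
\end{lem}

\begin{proof}
Choose $q=q_n$ with $q/\sqrt n\to\infty$ and $q/l\to0$. If $\sigma=\infty$, we also require $q/s_n\to0$. In that case Lemma \ref{mart} gives, for large $n$,
\begin{equation*}
\big|\sqrt{v(q)}-s_n/\sqrt n\big|\le C\log(q/\sqrt n)=o(s_n/\sqrt n),
\end{equation*}
so that $nv(q)/s_n^2\to1$. Put $d_i=D_i$ if $\sigma<\infty$ and $d_i=D_i^q$ if $\sigma=\infty$.

\emph{Step 1: $\sum c_i(Y_i-d_i)=o_P(\sqrt n)$.} We have $\|\sum c_ir_i^q\|_1\le Cn/q=o(\sqrt n)$. The sum of $h_{i-1}^q-h_i^q$ over an arc telescopes to at most four terms. As the arcs are drawn independently,
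\begin{equation*}
E\Big(\sum_{i=1}^nc_i(h_{i-1}^q-h_i^q)\Big)^2\le Cb\|h_0^q\|_2^2\le Cnq/l=o(n).
\end{equation*}
By \eqref{dec}, this settles the case $\sigma=\infty$. If $\sigma<\infty$, regard the $c_i$ as vectors in the $L^2$ space of the resampling mechanism. By (K2) and \eqref{approx}, for every $\epsilon>0$,
\begin{equation*}
P\Big(E^\star\Big(\sum_{i=1}^nc_i(D_i^q-D_i)\Big)^2\ge\epsilon^2n\Big)\le\frac{2\|M_n^q-M_n\|_1}{\epsilon\sqrt n}\to0,
\end{equation*}
which completes this step.

\emph{Step 2: with $z_i=d_i^2/s_n^2$, we have $\sum_{i\le nt}z_i\to t$ in probability for $t\in[0,1]$.} For $\sigma<\infty$ this is the ergodic theorem. Let $\sigma=\infty$, $v=v(q)\geq1$ and $Q_j=\sum_{(j-1)q<i\le jq}d_i^2$. By \eqref{dec}, $|M_q^q|\le4q$, so (K2) gives
\begin{equation*}
EQ_1^2\le CE(M_q^q)^4\le Cq^3v.
\end{equation*}
Moreover $E_{-q}Q_1=E_{-q}(M_q^q)^2$. From \eqref{oneblock} we get $\|(M_q^q)^2-S_q^2\|_1\le Cq\sqrt v$, and from (K1) we get $\|E_{-q}S_q^2-ES_q^2\|_1\le4q^2\alpha(q)\le Cq$. Hence
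\begin{equation*}
\|E_{-q}Q_1-qv\|_1\le Cq\sqrt v.
\end{equation*}
The variables $Q_j-E_{(j-2)q}Q_j$ are orthogonal when their indices differ by at least $2$. So for $k\le2n/q$
\begin{equation*}
\Big\|\sum_{j=1}^kQ_j-kqv\Big\|_1\le Cq\sqrt{nv}+Cn\sqrt v=o(s_n^2).
\end{equation*}
Since $z_i\geq0$ and $q=o(n)$, the claim follows.

\emph{Step 3.} By monotonicity, the convergence in Step 2 is uniform in $t$. Let $\omega_n$ be the largest sum of the $z_i$ over an arc of $2l$ indices. As $l=o(n)$, we have $\omega_n\to0$ in probability. Therefore, in probability, $E^\star\sum c_i^2z_i\to1$ and
\begin{gather*}
\var^\star\Big(\sum c_i^2z_i\Big)\le C\omega_n\sum z_i+o(1)\Big(\sum z_i\Big)^2\to0,\\
E^\star\max_i(c_i^2z_i)^2\le C\omega_n\sum z_i\to0.
\end{gather*}
Also, $E\sum c_i^2z_i$ is bounded. Thus (K3) applies to $c_id_i/s_n$ with the filtration $\mathcal F_i\vee\sigma(c_1,\ldots,c_n)$, and Step 1 finishes the proof.
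\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Rescale so that $|Y_i|\le1$ and take $X_i=Y_i$. Apply Lemma \ref{nondeg}, and apply Lemma \ref{weighted} with $c_i=1$ and $l=\lceil n^{3/4}\rceil$. The bound $s_n^2=O(n\log n)$ comes from Lemma \ref{mart}.
\end{proof}

We turn to quantiles. Here and below, $(V_i)$ is an i.i.d.\ uniform sequence on $(0,1)$, independent of the variables already introduced. The variables
\begin{equation*}
U_i=F(X_i-)+V_i\left(F(X_i)-F(X_i-)\right)
\end{equation*}
are stationary and uniform, and $X_i=F^{-1}(U_i)$ almost surely. So $X_i\le t$ if and only if $U_i\le F(t)$. Conditioning on $(V_i)$ shows that $(U_i)$ obeys the same mixing bound as $(X_i)$. We apply the preceding lemmas to $(U_i)$ and $y_p=\one_{(0,p]}-p$, and obtain $\sigma(p)\in(0,\infty]$ and $s_n=s_n(p)$. Let
\begin{equation*}
\mathcal V=\{p\in(0,1):\sigma(p)<\infty\}.
\end{equation*}
If $n\alpha(n)\to0$, put $\mathcal E=\emptyset$. Otherwise let $\mathcal E$ be the set of points of $\mathcal V$ that are isolated in $\mathcal V$ from the left or from the right. The points isolated from a given side are endpoints of pairwise disjoint open intervals, so $\mathcal E$ is at most countable.

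The idea of the next lemma is that a large cluster of observations close to $p$ would be visible at neighbouring levels, and at levels in $\mathcal V$ the martingale approximation excludes this.

\begin{lem}\label{local}
Let $p\notin\mathcal E$, let $I_n\subset(0,1)$ be intervals with one endpoint $p$ and length $\delta_n=O(s_n/n)$, and put $Z_i=\one_{\{U_i\in I_n\}}$. Then $\|\sum_{i=1}^nc_i(Z_i-\delta_n)\|_1=o(s_n)$.
\end{lem}

\begin{proof}
Cut $\{1,\ldots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $N_k$ be the sum of the $Z_i$ over block $k$, and let $N=\sum_kN_k$. Given $x>0$, put $Z_i'=Z_i\one_{\{N_k\le x\}}$ for $i$ in block $k$, and let $B_k$ be the sum of $c_iZ_i'$ over that block. By the Cauchy--Schwarz inequality, $\sum_kEB_k^2\le xn\delta_n$.

Let $\bar B_k$ be the conditional expectation of $B_k$ given $\mathcal F_{(k-2)m}$ and the weights. The $B_k-\bar B_k$ are orthogonal when their indices differ by at least $2$. Together with (K1), this gives
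\begin{equation}\label{split}
\Big\|\sum_k(B_k-\bar B_k)\Big\|_2\le\sqrt{3xn\delta_n},\qquad\Big\|\sum_k\bar B_k-\sum_ic_iEZ_i'\Big\|_1\le4n\alpha(m).
\end{equation}
Consequently
\begin{equation}\label{key}
\Big\|\sum_{i=1}^nc_i(Z_i-\delta_n)\Big\|_1\le\sqrt{3xn\delta_n}+4n\alpha(m)+2E\left[N\one_{\{\max_kN_k>x\}}\right].
\end{equation}
Fix $\epsilon\in(0,1)$. If $\sigma(p)=\infty$ or $n\alpha(n)\to0$, take $x=m=\lceil\epsilon s_n\rceil$. The last term vanishes, the first is $O(\sqrt\epsilon s_n)$, and $n\alpha(m)/s_n\le m\alpha(m)\,n/(\epsilon s_n^2)\to0$. This proves the lemma in these cases.

In the remaining case, $s_n=\sigma(p)\sqrt n$ and $p$ is a limit of points of $\mathcal V$ from both sides. First use \eqref{split} with $c_i=1$ and $x=m=\lceil K\sqrt n\rceil$, so that $Z_i'=Z_i$. For each $K$ it writes $N/\sqrt n$ as a sequence bounded in $L^2$ plus a sequence of $L^1$ norm at most $4A/K$. Hence $N/\sqrt n$ is uniformly integrable.

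Now fix an integer $K$ and put
\begin{equation*}
x=\epsilon\sqrt n,\qquad q=K\lceil\sqrt n\rceil,\qquad m=Kq,\qquad k_n=\lceil n/m\rceil.
\end{equation*}
Choose $p'<p<p''$ in $\mathcal V$ with $K^2(p''-p')\le\epsilon/4$. Let $S_j$, $M_j$ and so on refer to $y=y_{p''}-y_{p'}$. Then $|y|\le1$, and $D_0\in L^2$ by linearity. For large $n$ we have $I_n\subset(p',p'']$ and $k_nm\le2n$, and
\begin{equation}\label{bracket}
N_k\le x/2+|S_{km}-S_{(k-1)m}|\qquad(k\le k_n).
\end{equation}
By \eqref{dec}, $S_j-M_j=(M_j^q-M_j)+(h_0^q-h_j^q)+\sum_{i=1}^jr_i^q$. Apply Doob's inequality and \eqref{approx} to the first term, Chebyshev's inequality at each $j=km$ to the second, and Markov's inequality to $\sum_{i\le2n}|r_i^q|$. This yields
\begin{equation*}
P\Big(\max_{k\le k_n}|S_{km}-M_{km}|>\frac x8\Big)\le C\,\frac{\log(4n)+n/q}{x}+C\,\frac{k_nq}{x^2}\le\frac{C}{\epsilon^2K}+o(1).
\end{equation*}
It is essential that $C$ does not depend on $p'$ and $p''$. Since $m=o(n)$, the invariance principle for square integrable stationary ergodic martingale differences (Billingsley (1968)) gives $\max_{k\le k_n}|M_{km}-M_{(k-1)m}|=o_P(\sqrt n)$. So by \eqref{bracket}
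\begin{equation*}
\limsup_{n\to\infty}P\big(\max_kN_k>x\big)\le C/(\epsilon^2K).
\end{equation*}
Divide \eqref{key} by $\sqrt n$, and let first $n\to\infty$ and then $K\to\infty$. The second term is at most $4A/K^2$, and the third disappears by uniform integrability. The first is $O(\sqrt\epsilon)$, and $\epsilon$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bah}]
With the lemmas at hand, we can use the inversion argument of Ghosh (1971), as Sharipov and Wendler did. By \eqref{shape}, $F(t_p)=p$. Hence $W_n:=(n/s_n)(p-F_n(t_p))$ is asymptotically standard normal by Lemmas \ref{nondeg} and \ref{weighted}. Let $\nu_n=(s_n/n)^{1/\rho}$. Then $\nu_n\to0$ and $F(t_p+t\nu_n)-p=(g(t)+o(1))s_n/n$ for each $t\in\R$. Lemma \ref{local} with $c_i=1$ gives
\begin{equation}\label{lin}
\frac n{s_n}\left(F_n(t_p+t\nu_n)-p\right)=g(t)-W_n+o_P(1).
\end{equation}
The left side is nonnegative exactly when $\xi_n:=(F_n^{-1}(p)-t_p)/\nu_n\le t$. As $g$ is strictly increasing, (K5) shows that $\xi_n-g^{-1}(W_n)\to0$ in probability. Finally, $\nu_ng^{-1}(W_n)=g^{-1}(p-F_n(t_p))$.
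\end{proof}

\begin{proof}[Proof of Theorem \ref{boot}]
Again $F(t_p)=p$. Define $W_n$ as above and put $W_n^\star=(n/s_n)(F_n(t_p)-F_n^\star(t_p))$. By \eqref{mult}, Lemma \ref{weighted} and the Cram\'er--Wold device, $W_n^\star$ and its copy from the second resample converge jointly to independent standard normal variables. So the first two moments of $P^\star(W_n^\star\le t)$ tend to $\Phi(t)$ and $\Phi(t)^2$; this use of two copies goes back to Hoeffding (1952). By monotonicity in $t$,
\begin{equation}\label{cond}
\sup_t\left|P^\star(W_n^\star\le t)-\Phi(t)\right|\to0\quad\text{in probability}.
\end{equation}

(a) By \eqref{cond},
\begin{equation*}
G_n^\star(t_p)=P^\star(F_n^\star(t_p)\ge p)=P^\star(W_n^\star\le-W_n)=\Phi(-W_n)+o_P(1),
\end{equation*}
which is asymptotically uniform on $(0,1)$. The endpoints of $J_n^\star$ are observations, so they differ from $t_p$ almost surely. Hence, up to a null set, $t_p\in J_n^\star$ if and only if $\gamma/2\le G_n^\star(t_p)<1-\gamma/2$.

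(b) By \eqref{mult}, \eqref{lin} and Lemma \ref{local} with $c_i=e_i$,
\begin{equation*}
\frac n{s_n}\left(F_n^\star(t_p+t\nu_n)-p\right)=\kappa t-W_n-W_n^\star+o_P(1)
\end{equation*}
under the joint law of data and resample. Apply (K5) and subtract the representation in Theorem \ref{bah}. This gives
\begin{equation*}
\frac n{s_n}\left(F_n^{\star-1}(p)-F_n^{-1}(p)\right)=W_n^\star/\kappa+o_P(1).
\end{equation*}
By Markov's inequality, the conditional probability that the remainder exceeds a given $\epsilon>0$ in absolute value tends to $0$ in probability. The claim now follows from \eqref{cond} and Theorem \ref{bah}.
\end{proof}

All our examples are built from the same random intervals. Let integers $L_j\ge1$ and numbers $0<\pi_j<L_j$ with $\sum_j\pi_j<\infty$ be given. Independently for all $j\ge1$ and $i\in\Z$, declare $\{i,\ldots,i+L_j-1\}$ a \emph{run of order $j$} with probability $\pi_j/L_j$. Then
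\begin{equation}\label{meet}
P(\text{some run of order $j$ meets }\{1,\ldots,n\})\le\pi_j(1+n/L_j).
\end{equation}
Let $H_i$ be the largest order of a run containing $i$, with $H_i=0$ if there is none. It is finite almost surely. Suppose that $X_i=\psi(H_i,\xi_i)$, where the $\xi_i$ are i.i.d.\ and independent of the runs. Then $(X_i)$ is stationary and
\begin{equation}\label{mix}
\alpha(k)\le\sum_{j:L_j>k}\pi_j .
\end{equation}
Indeed, deleting all runs that start at or before $0$ makes $(X_i)_{i\ge k}$ independent of the original $(X_i)_{i\le0}$, and it changes $(X_i)_{i\ge k}$ only if some run contains both $0$ and $k$.

\begin{proof}[Proof of Theorem \ref{ex}]
(a) Take $L_j=2^{2^j}$ and $\pi_j=1/L_j$. Let $\tau_j=P(H_0\ge j)$, so that $\tau_0=1$, $\tau_1<1/2$ and $\tau_jL_j\to1$. Let $\Gamma_i$ be i.i.d., independent of the runs and of $(V_i)$, with $P(\Gamma_i=m)=2^{-m}$ for $m\ge1$. Define
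\begin{equation*}
X_i=2^{-\Gamma_i}\left(1+\tau_{H_i+1}+(\tau_{H_i}-\tau_{H_i+1})V_i\right).
\end{equation*}
The bracket is uniform on $(1,2)$, so $X_i$ is uniform on $(0,1)$. By \eqref{mix}, $\alpha(k)\le2/k$.

Fix $p=2^{-m}$ and let $\sigma^2=p(1-p)$. The events $\{X_i\le p\}=\{\Gamma_i>m\}$ are independent of each other and of the runs. In particular $\sqrt n(F_n(p)-p)$ is asymptotically $N(0,\sigma^2)$. Let
\begin{equation*}
\Psi_n(x)=P\left(\sqrt n(F_n^{-1}(p)-p)\le x\right)=P\left(F_n(p+x/\sqrt n)\ge p\right).
\end{equation*}
Let $x<0$ and let $n$ be large. Given the runs, the number of observations in $(p+x/\sqrt n,p]$ is binomial, with $\#\{1\le i\le n:H_i=0\}$ trials and success probability $|x|/((1-\tau_1)\sqrt n)$. By the ergodic theorem it equals $|x|\sqrt n+o_P(\sqrt n)$. Hence
\begin{equation}\label{left}
\Psi_n(x)\to\Phi(x/\sigma)\qquad(x<0).
\end{equation}

Now let $n=L_j^2$ with $j\to\infty$. With probability tending to $1$, no run of order greater than $j$ meets $\{1,\ldots,n\}$, and the runs of order $j$ that meet it are disjoint and contained in it. So $n^{-1/2}\#\{1\le i\le n:H_i\ge j\}$ converges in distribution to a Poisson variable $N$ with mean $1$. We have $X_i\in(p,p+p\tau_j]$ exactly when $\Gamma_i=m$ and $H_i\ge j$. With $x_j=p\tau_jL_j\to p$, it follows that
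\begin{equation}\label{right}
\Psi_{L_j^2}(x_j)\to E\Phi(pN/\sigma)<\Phi(p/\sigma),
\end{equation}
where the inequality holds because $\Phi$ is strictly concave on $[0,\infty)$.

Asymptotic normality with any centering and scaling would mean that $\sup_x|\Psi_n(x)-\Phi(u_nx+u_n')|\to0$ for some constants $u_n>0$ and $u_n'$. Using \eqref{left} at two points gives $u_n\to1/\sigma$ and $u_n'\to0$. This contradicts \eqref{right}.

(b) Put $X_i=V_i$ if $H_i=0$ and $X_i=\sqrt{V_i}$ otherwise. The marginal is $F_\theta$ with $\theta=P(H_0>0)$. Let $X^{(j)}$ be the finitely dependent process which uses only the runs of order at most $j$, and let $\theta_j$ be its parameter. We will choose $n_1<n_2<\cdots$ inductively, take for $L_j$ a maximizer in the definition of $\Delta_{n_j}$, and take
\begin{equation}\label{pi}
0<\pi_j\le\bar\pi_j:=2^{-j-1}\Delta_{n_j}.
\end{equation}
Three facts hold for every such choice. First, $\Delta_{n_j}\le a_{L_j}\le1$. So $\theta\le1/2$, and by \eqref{mix} the process $X$ and all $X^{(j)}$ belong to $\mathcal P(a)$. Second, $\Delta_{n_j}\le L_j/n_j$. Summing \eqref{meet} over the orders $j,j+1,\ldots$ therefore gives
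\begin{equation}\label{couple}
P\big(X_i\ne X_i^{(j-1)}\text{ for some }1\le i\le n_j\big)\le2^{1-j}.
\end{equation}
Third, $\theta_j=1-(1-\theta_{j-1})(1-\pi_j/L_j)^{L_j}$, so on $[0,\bar\pi_j]$
\begin{equation}\label{deriv}
1/4\le\partial\theta_j/\partial\pi_j\le1.
\end{equation}

For the present proof take $\pi_j=\bar\pi_j$. The process $X^{(j-1)}$ splits into finitely many i.i.d.\ subsequences, so its empirical distribution function is at supremum distance $O_P(n^{-1/2})$ from $F_{\theta_{j-1}}$. By \eqref{delta}, we can choose $n_j$ so that for $n=n_j$ this distance is at most $\pi_j/j$ with probability at least $1-1/j$. Let $p\in(0,1)$ and $t_p=F_\theta^{-1}(p)$. By \eqref{couple} and \eqref{deriv}, the process $X$ satisfies, with probability tending to $1$,
\begin{equation*}
F_{n_j}(t_p)\ge F_{\theta_{j-1}}(t_p)-\frac{\pi_j}j\ge p+\frac{\pi_j}4t_p(1-t_p)-\frac{\pi_j}j .
\end{equation*}
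For large $j$ the right side exceeds $p$, and then $F_{n_j}^{-1}(p)\le t_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{short}]
We let the bootstrap see fluctuations that cancel in the full sample, an effect related to the example of Peligrad (1998). Fix $K>\liminf l/\sqrt n$, and let $B$ be a large constant, to be chosen in terms of $K,p,\gamma,\epsilon$. Choose $n_j\to\infty$ with $l_{n_j}\le K\sqrt{n_j}$ such that $L_j=\lceil4l_{n_j}/p\rceil$ satisfies $L_1>B$ and $L_{j+1}\ge2L_j$. Put $\pi_j=B/L_j$. Call a run \emph{active} if it meets no other run of the same or a higher order. Active runs are disjoint. Let $(X_i)$ be the stationary sequence obtained from $(V_i)$ by sorting the values inside each active run in increasing order.

By \eqref{meet}, outside an event of probability $O(1/k)$, no run longer than $k/8$ meets $\{0,\ldots,k\}$. In that case $(X_i)_{i\le0}$ is unchanged if we keep only the runs contained in $(-\infty,k/2)$, and $(X_i)_{i\ge k}$ is unchanged if we keep only those contained in $(k/2,\infty)$. The two modified sequences are independent, so $\alpha(k)=O(1/k)$.

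Sorting affects $F_n$ only through the active runs containing $1$ or $n$, whose lengths are tight. So $F_n$ is uniformly within $O_P(1/n)$ of the empirical distribution function of $V_1,\ldots,V_n$. Taking expectations shows that $X_0$ is uniform. It also follows that $\sqrt n(F_n(p)-p)$ and $\sqrt n(F_n^{-1}(p)-p)$ are asymptotically $N(0,p(1-p))$, whatever the value of $B$.

Let $n=n_j$ with $j$ large. Below, $c$ and $c'$ are positive and depend only on $p$. The number of runs of order $j$ inside $\{1,\ldots,n\}$ is binomial with mean $\mu\ge cBn/l^2\ge cB/K^2$. Call such a run \emph{good} if it is active and at least $2l$ of its values are at most $p$. Given that an interval is such a run, it fails to be good with probability at most
\begin{equation*}
2\sum_{i\ge j}\pi_i+P\left(\operatorname{Bin}(L_j,p)<2l\right)=o(1).
\end{equation*}
By the inequalities of Chebyshev and Markov, there are at least $\mu/4$ good runs with probability at least $1-4/\mu-o(1)$. Each of them contains $l$ different arcs of length $l$ in which all values are at most $p$. Hence, with probability at least $1-4K^2/(cB)-o(1)$,
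\begin{equation*}
\var^\star\left(blF_n^\star(p)\right)\ge\frac bn\cdot\frac{\mu l}4\cdot l^2(1-F_n(p))^2\ge c'Bn.
\end{equation*}
Given the data, $bl(F_n^\star(p)-F_n(p))$ is a sum of i.i.d.\ centered variables bounded by $l$. On the event just described, the Berry--Esseen theorem gives, with an absolute constant $C_0$,
\begin{equation*}
\left|G_n^\star(p)-\frac12\right|\le C_0\,\frac{K+\sqrt n|F_n(p)-p|}{\sqrt{c'B}}.
\end{equation*}
If $B$ is large enough, then for all large $j$ we have $\gamma/2<G_n^\star(p)<1-\gamma/2$, and thus $t_p=p\in J_n^\star$, with probability at least $1-\epsilon$. Since the limit law of the sample quantile is centered normal, the conclusion of Theorem \ref{boot}(b) would force the coverage to tend to $1-\gamma$. So it fails as well when $\epsilon<\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use the construction from the proof of Theorem \ref{ex}(b), with a different choice of $n_j$ and $\pi_j$ subject to \eqref{pi}. The quantile $t(\theta)=F_\theta^{-1}(p)$ has derivative $t(1-t)/F_\theta'(t)$. On $[0,1/2]$ this lies in $[c,1]$ for some $c=c(p)>0$.

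Suppose that $X^{(j-1)}$ has been defined, and put $\eta_j=c\bar\pi_j/(12j)$. For fixed $j$, this is a constant multiple of $\Delta_{n_j}$. Since $\liminf w_n/\Delta_n=0$ and $\Delta_n\to0$, we can choose $n_j>n_{j-1}$ with two properties: $\Delta_{n_j}\le\eta_i$ for all $i<j$, and under $X^{(j-1)}$ the length of $J_{n_j}$ is less than $\eta_j$ with probability at least $1-1/j$.

Consider the $j$ candidates $\pi_j=i\bar\pi_j/j$, $i=1,\ldots,j$. By \eqref{deriv}, the resulting values of $t(\theta_j)$ are at least $3\eta_j$ apart. An interval of length less than $\eta_j$ meets at most one of their closed $\eta_j$-neighbourhoods. We can therefore select $\pi_j$ such that, under $X^{(j-1)}$, the interval $J_{n_j}$ meets $[t(\theta_j)-\eta_j,t(\theta_j)+\eta_j]$ with probability at most $2/j$. This completes the induction.

The final process has quantile $t_p=t(\theta)$, and $|t(\theta)-t(\theta_j)|\le\sum_{i>j}\pi_i\le\eta_j$. By \eqref{couple},
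\begin{equation*}
P(t_p\in J_{n_j})\le2/j+2^{1-j}\to0.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{equiv}]
Theorem \ref{bah} shows that (i) implies (ii), and (ii) implies (iii). By Theorem \ref{ex}(b), (iii) implies (i). Under (i), the interval $J_n^\star$ with $l=\lceil n^{3/4}\rceil$ has the required coverage for all $p$ and $\gamma$, by Theorem \ref{boot}(a). For a finitely dependent process, $\mathcal E=\emptyset$ and $s_n=O(\sqrt n)$, so its length is $O_P(n^{-1/2})$ by Theorems \ref{bah} and \ref{boot}(b). If (i) fails, then \eqref{delta} and Theorem \ref{lower} with $w_n=n^{-1/2}$ exclude (iv) for all $p$ and $\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{noest}]
Let $G_n$ be the distribution function of $F_n^{-1}(p)-t_p$. Suppose that random distribution functions $\hat G_n$, computed from the sample, satisfy $\sup|\hat G_n-G_n|\to0$ in probability for each member of $\mathcal P(a)$. When this distance is below $1/16$,
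\begin{equation*}
\left[G_n^{-1}(\tfrac14),G_n^{-1}(\tfrac34)\right]\subset\left[\hat G_n^{-1}(\tfrac18),\hat G_n^{-1}(\tfrac78)\right]\subset\left[G_n^{-1}(\tfrac1{16}),G_n^{-1}(\tfrac{15}{16})\right].
\end{equation*}
So $J_n=F_n^{-1}(p)-[\hat G_n^{-1}(\frac18),\hat G_n^{-1}(\frac78)]$ has asymptotic coverage at least $1/2$ for each member. By Theorem \ref{bah}, its length is $O_P(n^{-1/2})$ for each finitely dependent member. In view of \eqref{delta}, this contradicts Theorem \ref{lower}.
\end{proof}

\end{document}
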